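\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The final topology for preference spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A topology on preferences is called final if a model is continuous in preferences exactly when it is continuous in utilities. Give the utility functions on an arbitrary set of alternatives the pointwise topology. Schenone's theorem says that the resulting final topology on representable preferences has a basis whose members each prescribe finitely many strict comparisons. We prove this theorem in a few lines, using only the definitions. The proof represents a nearby preference by a step function plus a small multiple of any one of its utility functions.
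\end{abstract}

\section{Introduction}

The primitive of an economic model is usually a preference, but the object an economist perturbs is usually a utility function. For example, to learn whether a consumer's demand is robust to changes in taste, one varies the consumer's utility and watches the demand. Such an exercise is equivalent to continuity in preferences, for every model at once, when preferences carry the \emph{final topology} induced by utilities.

Schenone \cite{schenone} characterizes this topology for an arbitrary set of alternatives, when utilities carry the pointwise topology and all representable preferences are admitted. A basic neighborhood of a preference is obtained by selecting finitely many of its strict comparisons and collecting the preferences that share them. This paper gives a short proof of that characterization, stated below as Theorem \ref{th:main}, with no additional assumptions.

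That these neighborhoods are open is immediate. The difficulty is the converse, which must turn ordinal information into cardinal information. Suppose a utility $v$ preserves the strict comparisons that a utility $u$ makes on a finite set $S$. We need a utility that is numerically close to $u$ on $S$ and ranks \emph{all} alternatives as $v$ does. Our observation is that, on $S$, $u$ is a nondecreasing function of $v$. Extending that function by steps gives a utility $s$ that equals $u$ on $S$ and is a nondecreasing function of $v$ everywhere. For small $\varepsilon>0$, the utility $s+\varepsilon v$ has both required properties.

\paragraph{Related Literature}
The closest work is Schenone \cite{schenone}, which contains the theorem and the only earlier proof we know for arbitrary sets of alternatives.\footnote{We refer throughout to the revised version of \cite{schenone}, whose Theorem 1 describes the basis by finite families of strictly ranked sets. The version dated June 2021 has different statements.} That proof computes the set of preferences represented by a box, that is, by a basic product of open intervals. It distinguishes two cases according to whether the intervals have a common point, builds an auxiliary preference from the disjoint pairs of intervals, and appeals to a rescaling that places a utility inside the box. It then compares the images of boxes with the proposed basis.

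Topologies on preferences were first studied in general equilibrium theory, where the alternatives have a topology of their own (see Hildenbrand \cite{hildenbrand} and Kannai \cite{kannai}). In that tradition, Chambers, Echenique and Lambert \cite{cel} prove that the map from utilities to preferences is open for continuous, strictly increasing utilities, using uniform convergence on compacta and closed convergence.

Outside economics, the preferences on a \emph{finite} set appear as the faces of the braid arrangement. The finite case of the theorem therefore follows from the description of the quotient space of a hyperplane arrangement by its face poset (see Yokura \cite{yokura}). Breaking ties by adding a small multiple of a second vector is familiar in that theory as the Tits product of faces (see Aguiar and Mahajan \cite{am}). Extending a monotone function by a running maximum is also a standard device. We claim neither idea as new. Our contribution is to combine them into a proof for arbitrary sets of alternatives, which uses none of the results just cited.

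The proof is simpler than that of \cite{schenone} in three ways.

First, it uses no intervals. The step function matches $u$ exactly on $S$, so the case distinction and the auxiliary preference disappear.

Second, the rescaling is given by a formula. In \cite{schenone}, the existence of a rescaling that meets all the interval constraints at once is asserted without a construction, although this step carries the substance of the theorem.

Third, we verify the definition of a basis directly. No preliminary open mapping lemma is needed, since openness comes out as a by-product. Nor do we need to identify the basis with the family of images of boxes. In fact, Example \ref{ex:box} shows that these two families differ once there are four alternatives, although the theorem is unaffected.

\paragraph{Organization}
Section \ref{sec:model} fixes the setting, Section \ref{sec:results} states the results, and Section \ref{sec:conclusions} concludes. The appendix contains the proofs.

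\section{Model}\label{sec:model}

Fix a nonempty set $X$ of alternatives, of any cardinality and with no topology. The space of utility functions is $\mathcal{U}=\mathbb{R}^X$, with the pointwise (product) topology. A utility $u$ represents the relation $F(u)=\{(x,y):u(x)>u(y)\}$. The space of preferences is $\mathcal{P}=F(\mathcal{U})$, and $F:\mathcal{U}\to\mathcal{P}$ is the \emph{representation mapping}.

\begin{Definition}\label{def:final}
A topology on $\mathcal{P}$ is \emph{final} if, for every topological space $Z$ and every $g:\mathcal{P}\to Z$, the map $g$ is continuous exactly when $g\circ F$ is continuous.
\end{Definition}

This is the definition in \cite{schenone}, where $g\circ F$ is described as the unique map completing a commutative diagram. As for any surjection, there is exactly one final topology, the quotient topology
\begin{equation}\label{eq:quotient}
\mathcal{T}_P=\{G\subset\mathcal{P}: F^{-1}(G)\text{ is open in }\mathcal{U}\}.
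\end{equation}
The appendix recalls why.

\section{Results}\label{sec:results}

We state the theorem for the full preference space and then draw a consequence for its subsets.

\subsection{All representable preferences}

We use the notation of \cite{schenone}. A finite set $A\subset X$ is \emph{$\succ$-strictly ranked} if $a\succ b$ or $b\succ a$ for all distinct $a,b\in A$. Write $\alpha(\succ)$ for the collection of finite families of such sets. For $\mathcal{A}\in\alpha(\succ)$, let $B(\succ,\mathcal{A})$ be the set of preferences that coincide with $\succ$ on every $A\in\mathcal{A}$. Because each $A$ is strictly ranked and preferences are asymmetric,
\begin{equation}\label{eq:B}
B(\succ,\mathcal{A})=\{\succ'\,\in\mathcal{P}:\ a\succ b\Rightarrow a\succ' b\ \text{ for all }A\in\mathcal{A}\text{ and }a,b\in A\}.
\end{equation}
The empty family gives all of $\mathcal{P}$.

\begin{Theorem}[Schenone]\label{th:main}
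The sets $B(\succ,\mathcal{A})$, with $\succ\,\in\mathcal{P}$ and $\mathcal{A}\in\alpha(\succ)$, form a basis for the final topology $\mathcal{T}_P$.
\end{Theorem}

The following example shows the construction behind the proof.

\begin{example}
Let $X=\{a,b,c,z\}$ and $S=\{a,b,c\}$. In the table, $v$ preserves the strict comparisons that $u$ makes on $S$. However, it breaks the tie between $a$ and $b$, and it places $z$ differently.
\[
\begin{array}{c|cccc}
 & a & b & z & c\\ \hline
u & 0 & 0 & -5 & 1\\
v & 1 & 2 & 3 & 4\\
s & 0 & 0 & 0 & 1\\
s+\varepsilon v & \varepsilon & 2\varepsilon & 3\varepsilon & 1+4\varepsilon
\end{array}
\]
To obtain $s$, read the alternatives in increasing order of $v$ and record the largest value of $u$ seen so far on $S$. Then $s$ equals $u$ on $S$ and never reverses a comparison of $v$. Adding $\varepsilon v$ restores the comparisons that $s$ turned into ties. By contrast, $u+\varepsilon v$ ranks $z$ last for small $\varepsilon$, so it does not represent $F(v)$.
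\end{example}

The open mapping lemma of \cite{schenone}, and the two main properties of $\mathcal{T}_P$ recorded there, follow at once.

\begin{Corollary}\label{cor:properties}
Give $\mathcal{P}$ the final topology.
\begin{enumerate}
\item The mapping $F$ is open.
\item The space $\mathcal{P}$ is path-connected.
\item If $X$ has at least two elements, $\mathcal{P}$ is not Hausdorff.
\end{enumerate}
\end{Corollary}

\subsection{Restricting $\mathcal{P}$ to a subclass}

Applications often admit only some preferences, such as the strict ones, or those that are continuous for a given topology on $X$. The same basis serves every such class, provided all utility representations of its members are admitted.

\begin{Corollary}\label{cor:subclass}
Let $\mathcal{P}^0\subset\mathcal{P}$, and give $\mathcal{U}^0=F^{-1}(\mathcal{P}^0)$ the pointwise topology. The sets $B(\succ,\mathcal{A})\cap\mathcal{P}^0$ form a basis for the final topology on $\mathcal{P}^0$ induced by $F:\mathcal{U}^0\to\mathcal{P}^0$.
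\end{Corollary}

\section{Conclusions}\label{sec:conclusions}

Schenone's characterization rests on two features of a pointwise open set of utilities. A member of the set stays in it when changed arbitrarily outside a suitable finite set of alternatives. It also stays in it when moved slightly in any fixed direction. The first feature lets us replace a utility by a step function, and the second lets us break that function's ties. These two moves reach every representable preference that preserves the original strict comparisons on the finite set.

\appendix
\section{Proofs}

We first recall the standard justification of \eqref{eq:quotient}. The quotient topology is final because $(g\circ F)^{-1}(O)=F^{-1}(g^{-1}(O))$ for every $O\subset Z$. Any final topology makes $F$ continuous, as one sees by taking $g$ to be the identity. Hence the identity between two final topologies is continuous in both directions, and they coincide.

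\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
By \eqref{eq:B}, the preimage of $B(\succ,\mathcal{A})$ under $F$ consists of the utilities $v$ that satisfy finitely many strict inequalities $v(a)>v(b)$. It is open, so $B(\succ,\mathcal{A})$ is open.

Now let $G\subset\mathcal{P}$ be open, let $\succ\,=F(u)\in G$, and put $W=F^{-1}(G)$. Since $W$ is open in the product topology and contains $u$, there is a nonempty finite $S\subset X$ such that every function equal to $u$ on $S$ lies in $W$. Let $\mathcal{A}$ be the family of pairs $\{a,b\}\subset S$ with $a\succ b$. Then $\succ\,\in B(\succ,\mathcal{A})$, and it remains to show that $B(\succ,\mathcal{A})\subset G$.

Take any $F(v)\in B(\succ,\mathcal{A})$. The contrapositive of the condition in \eqref{eq:B} reads
\begin{equation}\label{eq:monotone}
v(a)\le v(b)\ \Longrightarrow\ u(a)\le u(b)\qquad\text{for all }a,b\in S.
\end{equation}
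For $x\in X$, define
\[
s(x)=\max\{u(a): a\in S,\ v(a)\le v(x)\},
\]
where the maximum of the empty set is taken to be $\min_S u$. If $x\in S$, then \eqref{eq:monotone} shows that the maximum is attained at $a=x$. Thus $s=u$ on $S$, and so $s\in W$. Since $W$ is open and $s+\varepsilon v\to s$ pointwise as $\varepsilon\to0$, we have $s+\varepsilon v\in W$ for some $\varepsilon>0$. By its definition, $s(x)$ is a nondecreasing function of $v(x)$, so $s(x)+\varepsilon v(x)$ is a strictly increasing function of $v(x)$. Therefore
\[
F(v)=F(s+\varepsilon v)\in F(W)=G.\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries \ref{cor:properties} and \ref{cor:subclass}}

\begin{proof}[Proof of Corollary \ref{cor:properties}]
The argument above applies to any open $W\subset\mathcal{U}$ and any $u\in W$, and gives $F(u)\in B(F(u),\mathcal{A})\subset F(W)$. Hence $F$ is open. The space $\mathcal{P}$ is path-connected because it is a continuous image of the convex set $\mathcal{U}$. Finally, total indifference makes no strict comparisons, so by \eqref{eq:B} the only basis element containing it is $\mathcal{P}$. It therefore cannot be separated from any other preference, and other preferences exist when $X$ has at least two elements.
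\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subclass}]
The final topology on $\mathcal{P}^0$ is again the quotient topology. Each $B(\succ,\mathcal{A})\cap\mathcal{P}^0$ has an open preimage in $\mathcal{U}^0$, so it is open. Conversely, if $G\subset\mathcal{P}^0$ is open, then $F^{-1}(G)=W\cap F^{-1}(\mathcal{P}^0)$ for some open $W\subset\mathcal{U}$. Applying $F$ gives $G=F(W)\cap\mathcal{P}^0$. By Corollary \ref{cor:properties} and Theorem \ref{th:main}, $F(W)$ is a union of sets $B(\succ,\mathcal{A})$.
\end{proof}

We end with the example mentioned in the introduction. It is not used in any proof. It is the familiar observation that an order defined by intervals cannot contain two unrelated two-element chains.

\begin{example}\label{ex:box}
Let $a,b,c,d$ be distinct alternatives, and let $B$ be the basis element consisting of the preferences with $a\succ b$ and $c\succ d$. Suppose $B=F(D)$ for a product of open intervals $D=\prod_x I_x$. The coordinates of $D$ vary independently, so $\inf I_a\ge\sup I_b$ and $\inf I_c\ge\sup I_d$. By symmetry, assume $\sup I_b\ge\sup I_d$. Then $\inf I_a\ge\sup I_d$, so every preference in $F(D)$ ranks $a$ above $d$. But $B$ contains a preference with $c\succ d\succ a\succ b$. Hence $B$ is not the image of a box.
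\end{example}

\end{document}
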